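# Exactly Optimal Gaussian Priors in Convex Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a gaussian prior for the noisy linear perceptron with gaussian inputs and noise, when the prior covariance is confined to a closed convex cone containing a positive definite matrix. For two such families Saad found, in the thermodynamic limit, optimal parameters that do not depend on the number of examples. We determine all families with this property, at finite size.

Suppose that the cone, in whitened coordinates, contains the projections onto the leading eigenspaces of its members. Then, for every network size and number of examples, the optimal prior is the orthogonal projection of the second moment of the rule onto the cone. This prior also maximizes the mean log evidence. Conversely, the cone has this closure property if, for every ensemble of rules, one prior is optimal at two given sample sizes, or is optimal for both error and mean log evidence at one given size.

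We list these cones explicitly. For known input covariance and noise level, bounded signal-to-noise ratio, and a number of examples proportional to the number $N$ of weights, their optimal error can be approached from data, uniformly over rules, if and only if an explicit width is $o(N)$.

**Keywords:** Generalization, Weight decay, Priors, Evidence, Isotonic regression.

## 1 Introduction

Prior knowledge about a rule is usually partial. One may know that the inputs come from several sources, or that some are likely to matter more than others, without knowing the covariance of the weights. Such knowledge specifies a family of priors, and the modeller has to select one member.

Saad (1996) solved this problem for two families, using a linear perceptron with isotropic inputs in the limit of many weights $N$ and many examples $p$. The first family has one weight decay per group of weights. The second adds uniform couplings within groups. In both cases the optimal parameters match noise-to-signal ratios and do not depend on $\alpha=p/N$, and isotropic weight decay is unstable unless these ratios coincide. Following Bruce and Saad (1994), he assumed that the evidence procedure of MacKay (1992) would give similar parameters.

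The error of a *fixed* prior now has rigorous non-asymptotic approximations (Cheng and Montanari, 2022; Misiakiewicz and Saeed, 2024). The closest results on the *best* prior concern particular families:

- Wu and Xu (2020) optimize the limiting error over penalties that commute with the input covariance.
- Ignatiadis and Lolas (2020) find the limiting optimum, and estimate it from data, for a fixed number of groups and random rules whose covariance belongs to the family.
- Jin, Balasubramanian and Paul (2024) treat unconstrained penalties.
- At finite size, the optimum is known for a single weight decay and isotropic inputs (Dicker, 2016).
- Ordered shrinkage has been studied for orthogonal designs (Beran and Dümbgen, 1998; Ma, Foster and Stine, 2015).

Here we consider all closed convex cones of prior covariances that contain a positive definite matrix. Their members need not commute, and the second moment of the rule need not belong to the cone. For gaussian inputs and noise we prove three results.

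1. For cones that we call *threshold-closed*, one projection gives the exact optimum for all $N$ and $p$. It maximizes the mean log evidence, and every other positive definite prior in the cone is unstable (Theorem 1).
2. No other cone has, for all ensembles of rules, an optimum that is independent of $p$, or one that agrees with the mean log evidence (Theorem 2).
3. With known input covariance and noise level, bounded signal-to-noise ratio and fixed $\alpha$, the optimal error of a threshold-closed cone can be approached from data exactly when its width is $o(N)$ (Theorem 3).

Several tools are borrowed. The representation of a loss by tangent planes of a concave function goes back to Savage (1971). Theorem 1 is a matrix counterpart of the simultaneous optimality of isotonic regression for many losses (Brunk, 1965; Barlow and Brunk, 1972). The role of Jordan algebras in covariance estimation was found by Seely (1971) and Jensen (1988). Threshold-closed cones are real versions of the positive parts of the *isocones* of Besnard (2015), who classified them in complex matrix algebras for use in noncommutative geometry. Our list is the real analogue of his.

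Section 2 gives exact expressions for the performance measures. Section 3 solves the threshold-closed families. Section 4 proves the converse and considers estimation from data. Section 5 discusses the limits of the results.

## 2 Performance measures at finite size

The data are $p\ge1$ independent examples $(x^\mu,\;w^0\cdot x^\mu/\sqrt N+\eta^\mu)$. Here $x^\mu\sim N(0,\Xi)$ with $\Xi\succ0$, and $\eta^\mu\sim N(0,\sigma^2)$ is independent of $x^\mu$, with $\sigma>0$. The model assumes noise variance $1/2\beta$ and a prior proportional to $\exp(-\beta w^T\mathcal Bw)$.

We divide the outputs by $\sigma$ and set

$$z^\mu=\Xi^{-1/2}x^\mu,\qquad \theta=\frac{\Xi^{1/2}w^0}{\sigma\sqrt N},\qquad C=\frac1N\,\Xi^{1/2}\mathcal B^{-1}\Xi^{1/2},\qquad b=2\beta\sigma^2. \tag{2.1}$$

Let $Z$ have rows $z^\mu$, and let $W=Z^TZ$. The rescaled outputs $y$ equal $Z\theta$ plus standard gaussian noise, and the prior on $\theta$ is $N(0,C/b)$. Define

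$$V=Z^T(I+ZCZ^T)^{-1}Z,\qquad A=I-CV=(I+CW)^{-1},\qquad \Lambda=AC=C-CVC. \tag{2.2}$$

The posterior has mean $\hat\theta=\Lambda Z^Ty$ and covariance $\Lambda/b$. These expressions make sense for all $C\succeq0$. A zero eigenvalue corresponds to infinite weight decay.

The rule may be fixed, or drawn from an ensemble independently of the inputs and noise. In either case put $S=\mathbb E\,\theta\theta^T$. There are three performance measures:

- the generalization error $\epsilon_p(C;S)=\mathbb E|\hat\theta-\theta|^2$, which is Saad's $\epsilon_g$;
- the consistency $\delta_g=\mathbb E\operatorname{Tr}\Lambda/b-\epsilon_p(C;S)$;
- $L_p(C,b;S)$, which is $-2$ times the mean log evidence, less $p\ln2\pi$.

Write $\langle T,T'\rangle=\operatorname{Tr}TT'$ for symmetric matrices and $\|\cdot\|$ for the associated norm. Put

$$G_p(C)=\mathbb E\operatorname{Tr}\Lambda,\qquad \Psi_p(C)=\mathbb E\ln\det(I+ZCZ^T).$$

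**Lemma 1.** *The functions $G_p$ and $\Psi_p$ are smooth and strictly concave on $\{C\succeq0\}$, and*

$$\epsilon_p(C;S)=G_p(C)+\langle\nabla G_p(C),S-C\rangle, \tag{2.3}$$

$$L_p(C,b;S)=\Psi_p(C)-p\ln b+b\,\bigl(p+\langle\nabla\Psi_p(C),S-C\rangle\bigr). \tag{2.4}$$

*Proof.* In a direction $T$ we have $dV=-VTV$, $dA=-ATV$ and $d\Lambda=ATA^T$. Since $0\preceq V\preceq W$, derivatives of every order are bounded by polynomials in $\|W\|$, locally uniformly in $C\succeq0$. We may therefore differentiate under the expectation, up to the boundary:

$$\nabla G_p=\mathbb E\,A^TA,\qquad -\langle\nabla^2G_p[T],T\rangle=2\,\mathbb E\operatorname{Tr}(ATVTA^T), \tag{2.5}$$

$$\nabla\Psi_p=\mathbb E\,V,\qquad -\langle\nabla^2\Psi_p[T],T\rangle=\mathbb E\operatorname{Tr}(VTVT).$$

For $T\neq0$ both quadratic forms are positive, because $A$ is invertible, $\ker V=\ker Z$, and $ZTZ^T\ne0$ almost surely.

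Since $\Lambda W=I-A$, the error is $\langle\mathbb E A^TA,S\rangle+\mathbb E\operatorname{Tr}\Lambda W\Lambda$. The same identity gives $\Lambda=ACA^T+\Lambda W\Lambda$, and (2.3) follows.

The evidence is the density of $N(0,(I+ZCZ^T)/b)$ at $y$, and $\mathbb E[yy^T|Z]=I+ZSZ^T$. This gives (2.4). ∎

Equation (2.3) is the finite-size form of Eq. (2.13) of Saad (1996). The next lemma is a standard property of spectral functions (Lewis, 1996).

**Lemma 2.** *For $F=G_p$ or $\Psi_p$ and each $C\succeq0$, there is a strictly decreasing function $h$ on the spectrum of $C$, depending on $C$, such that $\nabla F(C)=h(C)$.*

*Proof.* The law of $Z$ is rotation invariant, so $\nabla F(OCO^T)=O\nabla F(C)O^T$ for orthogonal $O$. Thus $\nabla F(C)$ commutes with the reflection along any eigenvector of $C$. It is therefore a scalar $h(c)$ on each eigenspace.

Let $C'$ be obtained from $C$ by exchanging two orthogonal eigenvectors with eigenvalues $c\ne c'$. Strict concavity gives

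$$0>\langle\nabla F(C)-\nabla F(C'),C-C'\rangle=2(h(c)-h(c'))(c-c').\qquad∎$$

## 3 Threshold-closed gaussian priors

A *family* is a closed convex cone $\mathcal C$ of positive semidefinite matrices that contains a positive definite matrix. We write $\operatorname{proj}T$ for the point of $\mathcal C$ nearest to $T$. The equation $P=\operatorname{proj}T$ holds exactly when $P\in\mathcal C$ and $T-P$ lies in the normal cone

$$\mathcal N(P)=\{n:\ \langle n,P\rangle=0,\ \ \langle n,C\rangle\le0\text{ for all }C\in\mathcal C\}.$$

For $a\ge0$, the *threshold* $Q_a(C)$ is the orthogonal projection onto the sum of the eigenspaces of $C$ with eigenvalue greater than $a$. A family is *threshold-closed* if it contains all thresholds of its members.

Such a family contains $I$. It also contains $f(C)$ whenever $C\in\mathcal C$ and $f$ is non-negative and non-decreasing, because $f(C)$ is a non-negative combination of $I$ and thresholds of $C$.

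### 3.1 Generalization error and evidence

Put $D_p(P,C)=G_p(C)+\langle\nabla G_p(C),P-C\rangle-G_p(P)$. By Lemma 1 this is positive unless $C=P$.

**Theorem 1.** *In the model of Section 2, let $\mathcal C$ be a threshold-closed family, let $S\succeq0$, and put $P=\operatorname{proj}S$. The following hold for every $N$ and every $p\ge1$.*

*(i) $P$ is the unique minimizer of the generalization error over $\mathcal C$. More precisely,*

$$\epsilon_p(P;S)=G_p(P),\qquad \epsilon_p(C;S)\ge G_p(P)+D_p(P,C)\quad(C\in\mathcal C). \tag{3.6}$$

*(ii) The pair $C=P$, $\beta=1/2\sigma^2$ is the unique maximizer of the mean log evidence over $C\in\mathcal C$ and $\beta>0$. At this pair $\delta_g=0$.*

*(iii) From every positive definite $C\in\mathcal C$ other than $P$, there is a smooth curve in $\mathcal C$ along which the generalization error decreases to first order.*

*Proof of (i) and (ii).* The matrix $P$ is a combination, with positive coefficients, of all its distinct non-zero thresholds. Each has a non-positive inner product with $S-P$, and $\langle P,S-P\rangle=0$. Hence

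$$\langle Q_a(P),S-P\rangle=0\qquad(a\ge0). \tag{3.7}$$

This step holds for any symmetric $S$. For $S\succeq0$ it gives

$$0\ge\langle I,S-P\rangle=\langle I-Q_0(P),S\rangle\ge0,$$

so $\operatorname{Tr}S=\operatorname{Tr}P$.

Let $F=G_p$ or $\Psi_p$. By Lemma 2, $\nabla F(C)$ is a multiple of $I$ minus a non-negative combination of thresholds of $C$. Therefore

$$\langle\nabla F(C),S-P\rangle\ge0\quad(C\in\mathcal C),\qquad \langle\nabla F(P),S-P\rangle=0. \tag{3.8}$$

By (2.3),

$$\epsilon_p(C;S)=G_p(P)+D_p(P,C)+\langle\nabla G_p(C),S-P\rangle,$$

which proves (i).

By (2.4) and (3.8), $L_p(C,b;S)\ge L_p(C,b;P)$, with equality at $C=P$. The difference $L_p(C,b;P)-L_p(P,1;P)$ is twice the mean relative entropy of $N(0,I+ZPZ^T)$ with respect to $N(0,(I+ZCZ^T)/b)$. It is non-negative. It vanishes only if $1+z^TCz=b(1+z^TPz)$ for almost all $z$, that is, only if $b=1$ and $C=P$. Finally, $\delta_g=0$ at this pair by (i). ∎

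### 3.2 Stability analysis

The error need not be convex in $C$, so part (iii) requires a separate argument.

*Proof of (iii).* The map $\gamma=-\nabla G_p$ has a positive definite derivative, so it is invertible near $C$. For small $s\ge0$ define $C_s\succ0$ by

$$\gamma(C_s)=(1-s)\gamma(C)+s\gamma(P).$$

By Lemma 2, $\gamma(C)+aI$ and $\gamma(P)+aI$ belong to $\mathcal C$ for large $a$. Hence so does $\gamma(C_s)+aI$. By Lemma 2 again, $C_s$ is a positive increasing function of this last matrix, so $C_s\in\mathcal C$. Differentiating (2.3),

$$\frac{d}{ds}\epsilon_p(C_s;S)\Big|_{s=0}=\bigl\langle\nabla G_p(P)-\nabla G_p(C),\,(S-P)+(P-C)\bigr\rangle .$$

The contribution of $S-P$ is non-positive by (3.8). That of $P-C$ is negative by strict concavity. ∎

### 3.3 Optimal weight decay

The first four examples take $\Xi=\sigma_x^2I$.

**Groups.** Give group $g$, which contains $\kappa_gN$ weights, the decay $\mathcal B_{ii}=\sigma_x^2\lambda_g$. Put $\nu_g=\sum_{i\in g}\theta_i^2$. The projection averages $\theta_i^2$ over each group, so $\lambda_g=\kappa_g/\nu_g$. Saad's prescription is thus the exact global optimum for any number and sizes of groups.

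**Uniform couplings.** Let $\mathcal B/\sigma_x^2$ consist of identical $M\times M$ blocks $\lambda_dI+\lambda_o\mathbf 1\mathbf 1^T$, with $M\ge2$. Put $\mu_1=|\theta|^2$ and $\mu_2=\sum_g(\sum_{i\in g}\theta_i)^2$. Averaging over the block-constant vectors and over their orthogonal complement gives

$$\lambda_d+M\lambda_o=\frac1{\mu_2},\qquad \lambda_d=\frac{M-1}{M\mu_1-\mu_2}.$$

These are the values in Saad's Section 4.2.

**Ordered decays.** Let $C$ be diagonal, with $C_{ii}\le C_{jj}$ whenever $i\prec j$ in a given partial order. The optimal variances are the isotonic regression of $(\theta_i^2)$, whether or not the rule respects the order.

**A shared covariance.** Let $C$ consist of identical, otherwise arbitrary, $r\times r$ blocks. The optimal block is the average of $\theta_g\theta_g^T$ over the corresponding sub-vectors $\theta_g$.

**Correlated inputs.** For any $\Xi$, the non-negative non-decreasing functions of $\Xi$ form a threshold-closed family. It includes all penalties $\mathcal B=\lambda\Xi^a$ with $\lambda>0$ and $a\le1$. The single prior $P$ is at least as good as each of them at every $p$, even if $\lambda$ and $a$ are retuned for each $p$.

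## 4 General convex families of priors

### 4.1 When the optimum is independent of the number of examples

We first describe a list of families. Take an orthogonal decomposition $\mathbb R^N=\bigoplus_iE_i$ and a strict partial order $\prec$ on the blocks. On each $E_i$, in a suitable orthonormal basis, take a linear space $\mathcal J_i$ of symmetric matrices and a cone $\mathcal C_i\subset\mathcal J_i$ of one of three types.

- **Scalar.** $\mathcal J_i=\mathbb RI$ and $\mathcal C_i=\mathbb R_+I$.
- **Matrix.** $E_i$ is the space of $r\times M$ matrices over $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$, with $r\ge3$. The space $\mathcal J_i$ consists of the Hermitian $r\times r$ matrices acting by left multiplication, and $\mathcal C_i$ consists of the positive semidefinite ones.
- **Spin.** $\mathcal J_i$ is spanned by $I$ and $l\ge2$ anticommuting symmetric matrices $\Gamma_j$ with $\Gamma_j^2=I$. The cone is $\mathcal C_i=\{aI+v\cdot\Gamma:\ a\ge|v|,\ v\in\mathcal K\}$, where $\mathcal K$ is a closed convex cone spanning $\mathbb R^l$.

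The resulting *ordered block family* is

$$\mathcal C=\Bigl\{\bigoplus_iC_i:\ C_i\in\mathcal C_i,\ \ \lambda_{\max}(C_i)\le\lambda_{\min}(C_j)\text{ whenever }i\prec j\Bigr\}. \tag{4.9}$$

**Theorem 2.** *In the model of Section 2, the following are equivalent for a family $\mathcal C$.*

*(a) $\mathcal C$ is threshold-closed.*

*(b) There are sample sizes $1\le p<q$ such that, for every $S\succeq0$, the errors $\epsilon_p(\cdot;S)$ and $\epsilon_q(\cdot;S)$ have a common minimizer over $\mathcal C$.*

*(c) There is a sample size $p\ge1$ such that, for every $S\succeq0$, the functions $\epsilon_p(\cdot;S)$ and $L_p(\cdot,1;S)$ have a common minimizer over $\mathcal C$.*

*(d) $\mathcal C$ is an ordered block family.*

*Proof.* Theorem 1 shows that (a) implies (b) and (c). The equivalence of (a) and (d) is proved in Appendix A. We now derive (a) from either (b) or (c).

*Step 1: weak signals.* Fix $S\succeq0$ and let $P=\operatorname{proj}S$. Suppose that $tC_t$ minimizes $\epsilon_p(\cdot;tS)$ over $\mathcal C$. We claim that $C_t\to P$ as $t\downarrow0$.

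By (2.3), for $T=C-S$ with $C\succeq0$ and for $0\le s\le1$,

$$\frac d{ds}\epsilon_p(tS+stT;tS)=-st^2\langle\nabla^2G_p(tS+stT)[T],T\rangle\ge0 .$$

Put $\phi_t(C)=t^{-2}[\epsilon_p(tC;tS)-G_p(tS)]$. This function is non-decreasing along segments leaving $S$. By (2.5) it tends to $p\|C-S\|^2$ uniformly on bounded sets of positive semidefinite matrices.

Let $d=\|S-P\|$. Outside the ball of radius $d+1$ about $S$ we have $\phi_t\ge p(d+1)^2-o(1)$, whereas $\phi_t(P)\to pd^2$. So $C_t$ is eventually bounded. Each of its limit points minimizes $\|C-S\|$ over $\mathcal C$ and hence equals $P$.

*Step 2: expansions.* Expanding in powers of $CW$ and using Wick's formula, up to terms of fourth order,

$$G_p=\operatorname{Tr}C-p\operatorname{Tr}C^2+p(p+1)\operatorname{Tr}C^3+p\operatorname{Tr}C\operatorname{Tr}C^2+\cdots,$$

$$\begin{aligned}\Psi_p={}&p\operatorname{Tr}C-\tfrac p2\bigl[(p+1)\operatorname{Tr}C^2+(\operatorname{Tr}C)^2\bigr]\\&+\tfrac p3\bigl[(p^2+3p+4)\operatorname{Tr}C^3+3(p+1)\operatorname{Tr}C\operatorname{Tr}C^2+(\operatorname{Tr}C)^3\bigr]+\cdots.\end{aligned}$$

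Define the self-adjoint operators $H_p=-\nabla^2G_p/(2p)$ and $\tilde H_p=-\nabla^2\Psi_p/(p(p+1))$. Put $J_C[T]=T\operatorname{Tr}C+C\operatorname{Tr}T+I\operatorname{Tr}CT$. By the smoothness in Lemma 1, uniformly for bounded $C\succeq0$ and bounded $T$,

$$H_p(tC)[T]=T-t\Bigl\{\tfrac{3(p+1)}2(CT+TC)+J_C[T]\Bigr\}+O(t^2), \tag{4.10}$$

$$\tilde H_p(tC)[T]=T+\tfrac{\operatorname{Tr}T}{p+1}I-t\Bigl\{\tfrac{p^2+3p+4}{p+1}(CT+TC)+2J_C[T]+\tfrac{2\operatorname{Tr}C\operatorname{Tr}T}{p+1}I\Bigr\}+O(t^2). \tag{4.11}$$

*Step 3: powers are orthogonal to normals.* We prove, for all $k\ge1$, the statement

$$(\mathrm I_k)\qquad\langle P^k,n\rangle=0\quad\text{for all positive definite }P\in\mathcal C\text{ and all }n\in\mathcal N(P).$$

The case $k=1$ is part of the definition of $\mathcal N(P)$.

Given $P$ and $n$, scale $n$ so that $S=P+n\succeq0$. Then $\operatorname{proj}S=P$. Let $tC_t$ be a common minimizer for $tS$, and put $R_t=S-C_t$. By Step 1, $C_t\to P$ and $R_t\to n$. In particular $C_t\succ0$ for small $t$.

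Below, all Hessians are evaluated at $tC_t$. By (2.3) and (2.4), first-order optimality gives $H_p[R_t]\in\mathcal N(C_t)$. It also gives $H_q[R_t]\in\mathcal N(C_t)$ under (b), and $\tilde H_p[R_t]\in\mathcal N(C_t)$ under (c).

Assume (b) and $(\mathrm I_k)$. Applying $(\mathrm I_k)$ at $C_t$ and using (4.10),

$$0=\langle(H_p-H_q)[C_t^k],R_t\rangle=3t(q-p)\langle C_t^{k+1},R_t\rangle+O(t^2). \tag{4.12}$$

Dividing by $t$ and letting $t\to0$ proves $(\mathrm I_{k+1})$.

Assume (c) instead. The limit of $\langle C_t,\tilde H_p[R_t]\rangle=0$ is

$$\langle P,n\rangle+\frac{\operatorname{Tr}P\operatorname{Tr}n}{p+1}=0.$$

Hence $\operatorname{Tr}n=0$, which is $(\mathrm I_0)$.

Now suppose that $(\mathrm I_0),\dots,(\mathrm I_k)$ hold, with $k\ge1$. For $j\le k$ we have $\langle H_p[C_t^j],R_t\rangle=0$, so $\langle C_t^j,R_t\rangle=O(t)$. The term of order $t$ in $H_p[I]$ is a combination of $I$ and $C_t$. The equation for $j=0$ therefore improves to $\operatorname{Tr}R_t=O(t^2)$. Since $J_C[C^k]$ is a combination of $I$, $C$ and $C^k$, equations (4.10) and (4.11) give

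$$0=\langle(\tilde H_p-H_p)[C_t^k],R_t\rangle=t\,\frac{p^2-5}{p+1}\,\langle C_t^{k+1},R_t\rangle+O(t^2).$$

As $p$ is an integer, $p^2\neq5$, and $(\mathrm I_{k+1})$ follows.

*Step 4: moving the eigenvalues.* This is an invariance argument of the kind due to Nagumo (1942). Let $C\in\mathcal C$ be positive definite, and let $f$ be positive and strictly increasing. Put $C_s=(1-s)C+sf(C)$ for $0\le s\le1$.

Distinct eigenvalues stay distinct and positive along this path. By Lagrange interpolation, $dC_s/ds=\pi_s(C_s)$, where $\pi_s$ is a polynomial of degree at most $N$, without constant term, whose coefficients are continuous in $s$.

Let $P_s=\operatorname{proj}C_s$ and $n_s=C_s-P_s\in\mathcal N(P_s)$. As long as $\|n_s\|$ is below the smallest eigenvalue on the path, $P_s\succ0$, and Step 3 gives

$$\frac d{ds}\tfrac12\|n_s\|^2=\langle n_s,\pi_s(C_s)\rangle=\langle n_s,\pi_s(C_s)-\pi_s(P_s)\rangle\le\text{const}\,\|n_s\|^2 .$$

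Since $n_0=0$, Gronwall's inequality gives $n_s=0$ throughout. Thus $f(C)\in\mathcal C$.

Positive definite matrices are dense in $\mathcal C$, so for continuous $f$ the conclusion extends to all $C\in\mathcal C$. Every threshold of $C$ is a limit of such matrices $f(C)$. This proves (a). ∎

### 4.2 Group weight decay with anisotropic inputs

Theorem 2 ranges over ensembles of rules. For group weight decay, single rules suffice. Let $\Pi_g$ be the coordinate projection onto group $g$.

**Corollary.** *Consider the priors with $\mathcal B^{-1}=\sum_gc_g\Pi_g$, $c_g\ge0$, and fix sample sizes $1\le p<q$. Every fixed rule has a prior in this family that is optimal at both sizes if and only if $\Xi=\sum_g\xi_g\Pi_g$ for some numbers $\xi_g>0$.*

*Proof.* The family $\mathcal C$ is generated by the matrices $\Xi^{1/2}\Pi_g\Xi^{1/2}$. If $\Xi$ has the stated form, Theorem 1 applies.

Conversely, take any $u$ with $|\Pi_gu|^2=\operatorname{Tr}\Pi_g\Xi^2$ for all $g$, and put $\theta=\Xi^{-1/2}u$. Then $\theta\theta^T-\Xi$ is orthogonal to every generator, so $\operatorname{proj}(\theta\theta^T)=\Xi$.

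Apply Step 1 and (4.12) with $k=1$ to $S=\theta\theta^T$. This uses only the fixed rules $\sqrt t\,\theta$, and it gives $\langle\Xi^2,\theta\theta^T-\Xi\rangle=0$. Thus $u^T\Xi u$ is constant on a product of spheres of positive radii.

Changing the signs of the vectors $\Pi_gu$ separately shows that the off-diagonal blocks of $\Xi$ vanish. Constancy on each sphere then makes each diagonal block scalar. ∎

### 4.3 Assigning the prior from data

The prior $P$ depends on the unknown rule. Enlarging the family can only lower the optimal error, but makes that error harder to attain.

For an ordered block family put $N_i=\dim E_i$ and $d_i=\min(\dim\mathcal J_i,N_i)$. An antichain is a set of pairwise incomparable blocks. The *width* of the family is

$$K=\max_{\text{antichains }\mathcal A}\ \sum_{i\in\mathcal A}d_i,$$

so that $1\le K\le N$. Define the minimax regret

$$\rho=\inf_{\tilde\theta}\ \sup_{|\theta|^2\le\nu}\Bigl[\mathbb E|\tilde\theta-\theta|^2-\min_{C\in\mathcal C}\epsilon_p(C;\theta\theta^T)\Bigr],$$

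where $\tilde\theta$ ranges over all estimators that use the $p$ examples and know $\Xi$, $\sigma$ and $\mathcal C$.

**Theorem 3.** *In the model of Section 2, fix $\alpha,\nu>0$ and let $p=\lceil\alpha N\rceil$. There are positive constants $c_1,c_2,N_0$, depending only on $\alpha$ and $\nu$, such that for $N\ge N_0$ and every ordered block family of width $K$,*

$$c_1\Bigl(\frac KN\Bigr)^2-\frac{c_2}N\ \le\ \rho\ \le\ c_2\Bigl(\frac KN\Bigr)^{1/4}. \tag{4.13}$$

*Thus, as $N\to\infty$ along any sequence of threshold-closed families, $\rho\to0$ if and only if $K=o(N)$.*

The upper bound comes from an explicit procedure. From the first $m=\lceil\frac p2(K/N)^{1/4}\rceil$ examples form

$$u=\frac1m\sum_{\mu\le m}y^\mu z^\mu,\qquad s^2=\frac1{m^2}\sum_{\mu\le m}(y^\mu)^2,\qquad \hat S=uu^T-s^2I. \tag{4.14}$$

Then train on the remaining examples with the prior $\hat C=\operatorname{proj}\hat S$. The proof is in Appendix B.

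For group decays, $K$ is the number of groups. For $N$ totally ordered decays, $K=1$. For a shared $r\times r$ covariance, $K$ is of order $\min(r^2,N)$, so the regret vanishes exactly when $r=o(\sqrt N)$. These conclusions include the case of fewer examples than weights.

## 5 Discussion

Saad's two prescriptions are instances of one projection formula, which is exact at finite size. Among convex families, independence of the number of examples and agreement with the mean log evidence are equivalent when required for all ensembles of rules. Both hold precisely for the families (4.9). For group weight decay, independence of the number of examples fails for some rule as soon as the inputs are correlated or have unequal variances within a group.

The results have several limits. We assume that the set of prior covariances is a convex cone. The general converse uses ensembles of rules, and we have reduced it to single rules only for group decays. The statements about the evidence concern its mean logarithm. Theorem 3 assumes that $\Xi$ and $\sigma$ are known, which the method of Ignatiadis and Lolas (2020) does not require in its setting. Finally, the exponents in (4.13) do not match: they decide when the regret vanishes but leave its rate open.

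## A Explicit form of the threshold-closed families

The set (4.9) is a closed cone containing $I$. It is convex because $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. Thresholding preserves the order constraints and each cone $\mathcal C_i$. For the spin type, note that $aI+v\cdot\Gamma$ has eigenvalues $a\pm|v|$, and its only possible threshold other than $0$ and $I$ is $(I+v\cdot\Gamma/|v|)/2$. Thus (d) implies (a).

For the converse we use the structure theorem for Jordan algebras of real symmetric matrices (Jordan, von Neumann and Wigner, 1934; Jacobson and Jacobson, 1949; see Jensen, 1988):

> A linear space of real symmetric matrices that contains $I$ and is closed under squaring equals $\bigoplus_i\mathcal J_i$ for an orthogonal decomposition $\bigoplus_iE_i$, with each $\mathcal J_i$ of the scalar, matrix or spin type of Section 4.1.

Let $\mathcal C$ be threshold-closed, with linear span $\mathcal J$. For $C,C'\in\mathcal C$ we have

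$$CC'+C'C=(C+C')^2-C^2-C'^2\in\mathcal J,$$

so the structure theorem applies to $\mathcal J$. Subscripts denote block components.

**Generic points.** Call $C$ *generic* if it is interior to $\mathcal C$ in $\mathcal J$, each block has the largest possible number of distinct eigenvalues, and different blocks have disjoint spectra. Generic points are dense in $\mathcal C$.

**Joins and meets.** If $Q,Q'\in\mathcal C$ are projections, so are their *join* and *meet*, the projections onto the sum and the intersection of their ranges. Both are thresholds of $Q+Q'$, so both belong to $\mathcal C$. These operations act block by block. Hence the compact set $\mathcal L_i$ of $i$-th components of projections in $\mathcal C$ is also closed under them.

**Rotations.** A *rotation* of a block means a unitary conjugation for the matrix type, a rotation of $v$ for the spin type, and the identity for the scalar type. Rotations commute with thresholding. Thus a threshold of a generic point stays in $\mathcal C$ when its blocks are rotated independently by sufficiently small amounts.

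In each type, the small rotations of a non-zero projection have join $I$. Taking complements, the small rotations of a projection other than $I$ have meet $0$. Finitely many rotations suffice in both cases.

**The order.** For $i\ne j$, write $i\prec j$ if $\lambda_{\max}(C_i)\le\lambda_{\min}(C_j)$ for all $C\in\mathcal C$. A generic point excludes $i\prec j\prec i$, so this is a strict partial order.

Suppose that $j\ne i$ and $i\not\prec j$. Some generic $C$ then has $\lambda_{\max}(C_i)>\lambda_{\min}(C_j)$, and so has a threshold $Q$ with $Q_i\neq0$ and $Q_j\ne I$. Take the join over small rotations of block $i$, and then the meet over small rotations of block $j$. The result is a projection in $\mathcal C$ with component $I$ at $i$ and $0$ at $j$.

Take the meet of these projections over all such $j$, an empty meet being $I$. It has component $I$ at $i$, hence also at every $j\succ i$, and $0$ elsewhere. Now meet it with a projection in $\mathcal C$ whose $i$-th component is a given non-zero $T\in\mathcal L_i$. We conclude that $\mathcal C$ contains the projection with component $T$ at $i$, $I$ at every $j\succ i$, and $0$ elsewhere.

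Let $\mathcal C_i$ be the set of $i$-th components of members of $\mathcal C$. Every non-zero threshold of a matrix in the right side of (4.9) is a join of the projections just constructed. Such a matrix is a non-negative combination of its thresholds, so it belongs to $\mathcal C$. The reverse inclusion holds by definition, and (4.9) follows.

**The blocks.** The cone $\mathcal C_i$ is generated by $\mathcal L_i$, is closed under thresholding, and spans $\mathcal J_i$. The scalar case is immediate.

In the spin case, a matrix $aI+v\cdot\Gamma$ with $a\ge|v|>0$ lies in $\mathcal C_i$ exactly when $(I+v\cdot\Gamma/|v|)/2\in\mathcal L_i$. The admissible $v$, together with $0$, therefore form a closed convex cone spanning $\mathbb R^l$.

In the matrix case, the leading eigenvectors of generic points show that $\mathcal L_i$ contains the projections onto a non-empty open set of lines in $\mathbb F^r$. Let $\ell$ be any line. Since $r\ge3$, the open set contains lines $\ell_1,\ell_2$ such that $\ell,\ell_1,\ell_2$ are independent.

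Each plane $\ell+\ell_k$ is spanned by two lines of the open set, so its projection belongs to $\mathcal L_i$. The two planes meet in $\ell$. Thus $\mathcal L_i$ contains the projection onto every line, and $\mathcal C_i$ is the full positive cone. This proves (d). ∎

## B Bounds on the regret

Here $c,c',\dots$ denote positive constants that depend only on $\alpha$ and $\nu$ and may change from line to line. A subscript $i$ on a vector denotes its component in $E_i$.

### B.1 Upper bound

Fix $|\theta|^2\le\nu$, and put $S=\theta\theta^T$, $P=\operatorname{proj}S$ and $q=p-m$. Recall that $\operatorname{Tr}P=|\theta|^2$.

**A gradient bound.** We claim that

$$0\preceq\nabla G_q(C)\preceq(1+\operatorname{Tr}C)I. \tag{B.1}$$

Positivity follows from (2.5). By Lemma 2 it suffices to bound $e^T\nabla G_q(C)e$ for a unit eigenvector $e$ of $C$. By concavity, this quantity can only increase when the corresponding eigenvalue is lowered to zero.

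When $Ce=0$, the matrix $\Lambda Z^T=CZ^T(I+ZCZ^T)^{-1}$ is independent of $Ze$. Since $Ae=e-\Lambda Z^T(Ze)$,

$$\mathbb E|Ae|^2=1+\mathbb E\operatorname{Tr}\Lambda W\Lambda\le1+\operatorname{Tr}C,$$

where we used $\Lambda W\Lambda\preceq\Lambda\preceq C$. This proves (B.1).

**The cost of holding out examples.** Let $\Lambda_j$ be the matrix $\Lambda$ for the prior $P$ and $j$ examples, and let $z$ be the next input. Put $U=|\Lambda_jz|^2$ and $\chi=1+z^T\Lambda_jz$. The rank-one update formula gives

$$G_j(P)-G_{j+1}(P)=\mathbb E[U/\chi]\le\mathbb EU,\qquad \Lambda_{j+1}z=\Lambda_jz/\chi.$$

By exchangeability of the $j+1$ examples,

$$\mathbb E[U/\chi^2]=\frac{\mathbb E\operatorname{Tr}\Lambda_{j+1}W\Lambda_{j+1}}{j+1}\le\frac{\nu}{j+1}.$$

Wick's formula in $z$ gives $\mathbb E[U\chi]\le(1+3\nu)\mathbb EU$. Hölder's inequality gives $(\mathbb EU)^3\le\mathbb E[U/\chi^2]\,(\mathbb E[U\chi])^2$. Hence $\mathbb EU\le\nu(1+3\nu)^2/(j+1)$. Summing over $q\le j<p$,

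$$G_q(P)-G_p(P)\le cm/p. \tag{B.2}$$

**The cost of estimating the prior.** Let

$$\Delta=\sup\{|\langle Q,\hat S-S\rangle|:\ Q\in\mathcal C\text{ a projection}\}.$$

Every projection $Q\in\mathcal C$ satisfies $\langle Q,\hat C\rangle\ge\langle Q,\hat S\rangle$. By (3.7), equality holds for the thresholds of $\hat C$. Thus $\langle Q,\hat C-S\rangle\ge-\Delta$ for all these projections, and $\langle Q,\hat C-S\rangle\le\Delta$ for thresholds of $\hat C$. Taking $Q=I$ and $Q=Q_0(\hat C)$ gives $|\operatorname{Tr}\hat C-\operatorname{Tr}S|\le\Delta$.

By Lemma 2 and (B.1), $\nabla G_q(C)=hI-\sum_ja_jQ_j$, where the $Q_j$ are thresholds of $C$, $a_j\ge0$, and $\sum_j a_j\le h\le1+\operatorname{Tr}C$. Using (2.3), concavity and (3.8),

$$\begin{aligned}\epsilon_q(\hat C;S)-G_q(P)&\le\langle\nabla G_q(P),\hat C-S\rangle+\langle\nabla G_q(\hat C),S-\hat C\rangle\\&\le2(1+\nu)\Delta+2(1+\nu+\Delta)\Delta.\end{aligned} \tag{B.3}$$

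**The size of $\Delta$.** Write $\theta=|\theta|e$ with $|e|=1$. The input components orthogonal to $e$ are independent of the outputs and of the components along $e$. We may therefore write

$$u=\zeta e+sg,\qquad \zeta=\zeta_0-s\,e\cdot g,\qquad \zeta_0=\frac1m\sum_{\mu\le m}y^\mu\,e\cdot z^\mu,$$

where $g\sim N(0,I)$ is independent of $(\zeta_0,s)$. Consequently

$$\Delta\le\bigl|\zeta^2-|\theta|^2\bigr|+2|\zeta_0|sY+2s^2|e\cdot g|\,|g|+s^2X, \tag{B.4}$$

where $X=\sup|g^TQg-\operatorname{Tr}Q|$ and $Y=\sup|e^TQg|$, both over projections $Q\in\mathcal C$.

By (4.9), such a projection equals $I$ on an upward closed set of blocks, is neither $0$ nor $I$ on an antichain, and vanishes elsewhere. We bound the two contributions separately.

Every antichain has at most $K$ blocks. By the theorem of Dilworth (1950), the blocks can be partitioned into at most $K$ chains. An upward closed set meets each chain in a final segment.

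Apply Doob's $L^2$ maximal inequality along each chain to the independent centred variables $|g_i|^2-N_i$, and separately to $e_i\cdot g_i$. Then sum over chains by Cauchy–Schwarz. The identity blocks contribute at most $2\sqrt{2KN}$ to $\|X\|_{L^2}$ and at most $2\sqrt K$ to $\|Y\|_{L^2}$.

For the antichain, let $X_i$ and $Y_i$ be the corresponding suprema over projections in $\mathcal J_i$. We have $X_i\le|g_i|^2+N_i$. Also, $X_i$ is at most $\sqrt{N_i}$ times the norm of the orthogonal projection of $g_ig_i^T-I$ onto $\mathcal J_i$, and that norm has mean square $2\dim\mathcal J_i$. So $\mathbb EX_i^2\le6d_iN_i$.

The vectors $Qe_i$ have length at most $|e_i|$ and lie in the space $\mathcal J_ie_i$, of dimension at most $d_i$. So $\mathbb EY_i^2\le d_i|e_i|^2$.

For every antichain $\mathcal A$,

$$\Bigl(\sum_{i\in\mathcal A}X_i\Bigr)^2\le K\sum_{\text{all }i}X_i^2/d_i,$$

and likewise for $Y_i$. Altogether, $\|X\|_{L^2}\le c\sqrt{KN}$ and $\|Y\|_{L^2}\le c\sqrt K$.

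The variable $\zeta_0$ is an average of $m$ independent terms with mean $|\theta|$ and bounded fourth moments. Hence $\zeta_0-|\theta|$, $s$ and $\zeta-|\theta|$ all have $L^4$ norm at most $c/\sqrt m$. Since $m\le cN$, (B.4) gives

$$\|\Delta\|_{L^2}\le c\sqrt{KN}/m\le c'(K/N)^{1/4}.$$

The prior $\hat C$ is independent of the remaining $q$ examples, so the procedure has error $\mathbb E\,\epsilon_q(\hat C;S)$. By (B.2) and (B.3), this is at most $G_p(P)+c(K/N)^{1/4}$. Theorem 1 identifies $G_p(P)$ with the optimal error. ∎

### B.2 Lower bound

Draw $\theta=\sqrt a\,g$ with $a=\nu/(2N)$ and $g\sim N(0,I)$. The posterior mean for this ensemble uses $C=aI$. Hence every estimator has average error at least $G_p(aI)$. We show that a prior chosen with knowledge of $g$ does better.

**A projection aligned with the rule.** Take an antichain $\mathcal A$ attaining $K$. For each $i\in\mathcal A$ we construct a projection $Q_i\in\mathcal C_i$, depending on $g_i$, with

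$$\mathbb E(g_i^TQ_ig_i-\operatorname{Tr}Q_i)\ge cd_i. \tag{B.5}$$

For a scalar or spin block, take $Q_i=I$ if $|g_i|^2>N_i$ and $Q_i=0$ otherwise. The mean in (B.5) is then $\mathbb E(|g_i|^2-N_i)_+\ge c\sqrt{N_i}$. For a scalar block $d_i=1$. For a spin block, the $2^{l-1}$ ordered products of an even number of distinct $\Gamma_j$ are orthogonal in the trace inner product. Thus $2^{l-1}\le N_i^2$, and $d_i\le l+1\le c\sqrt{N_i}$.

For a matrix block, $g_i$ is an $r\times M$ matrix over $\mathbb F$. Let $Q_i$ project onto the span of its first $k=\min(M,\lfloor r/2\rfloor)$ columns. With $\omega=\dim_{\mathbb R}\mathbb F$, the mean in (B.5) is

$$\omega rk+\omega k(M-k)-\omega kM=\omega k(r-k)\ge\frac{\omega r\min(r,M)}6\ge\frac{d_i}6.$$

Extend the $Q_i$ by $I$ on the blocks strictly above some member of $\mathcal A$, and by $0$ elsewhere. This gives a projection $Q\in\mathcal C$ with $\mathbb E\langle Q,gg^T-I\rangle\ge cK$.

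**The gain from this projection.** For $0\le\tau\le1$ put $\phi(\tau)=\epsilon_p(a(I+\tau Q);\,agg^T)$. By (2.3),

$$\mathbb E\phi(0)=G_p(aI),\qquad \phi'(0)=-a^2\langle H[Q],gg^T-I\rangle,\qquad H=-\nabla^2G_p(aI).$$

The operator $H$ is self-adjoint and commutes with orthogonal conjugations. It therefore acts as a scalar $h$ on traceless symmetric matrices and as a scalar $h'$ on $I$.

At $C=aI$ we have $A=(I+aW)^{-1}$ and $V=WA$. By (2.5) and rotation invariance, both $h$ and $h'$ lie between

$$\frac2N\,\mathbb E\bigl[(1+a\|W\|_{\rm op})^{-3}\operatorname{Tr}W\bigr]\qquad\text{and}\qquad 2p.$$

The standard gaussian bound $\Pr(\|Z\|_{\rm op}>\sqrt p+\sqrt N+t)\le e^{-t^2/2}$ shows that each moment of $a\|W\|_{\rm op}$ is bounded uniformly in $N$. As $\operatorname{Tr}W$ is a $\chi^2$ variable with $pN$ degrees of freedom, $h$ and $h'$ lie between $cN$ and $c'N$ for large $N$.

Now

$$\langle H[Q],gg^T-I\rangle=h\langle Q,gg^T-I\rangle+(h'-h)\frac{\operatorname{Tr}Q}N\,(|g|^2-N).$$

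It follows that $\mathbb E\phi'(0)\le-cK/N+c'/\sqrt N$.

To bound $\phi''$, write $\phi=\mathbb E_Z\bigl(|A\theta|^2+\operatorname{Tr}\Lambda W\Lambda\bigr)$ and differentiate using $dA=-A(aQ)V$, $dV=-V(aQ)V$ and $\Lambda=AC$. The matrices $A$ and $\Lambda/a$, and their first two derivatives, have operator norms bounded by a fixed polynomial in $a\|W\|_{\rm op}$. Since $aN=\nu/2$, we obtain $|\phi''|\le c(1+|\theta|^2)$.

Choose $\tau$ to be a sufficiently small constant multiple of $(cK/N-c'/\sqrt N)_+$. Using $(x-x')_+^2\ge x^2/2-x'^2$ for $x,x'\ge0$, we find

$$\mathbb E\min_{C\in\mathcal C}\epsilon_p(C;\theta\theta^T)\le\mathbb E\phi(\tau)\le G_p(aI)-c(K/N)^2+c'/N. \tag{B.6}$$

**Restriction to bounded rules.** Suppose that an estimator has regret at most $\rho'$ on the ball $|\theta|^2\le\nu$. Taking $\theta=0$ shows that $\rho'\ge0$. Project its output onto the ball. This does not increase its error for rules in the ball, and it bounds the error by $4|\theta|^2$ for rules outside. Hence

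$$G_p(aI)\le\mathbb E\min_{C\in\mathcal C}\epsilon_p(C;\theta\theta^T)+\rho'+4\,\mathbb E\bigl[|\theta|^2;\ |g|^2>2N\bigr].$$

The last term is exponentially small in $N$. Together with (B.6), this proves the lower bound in (4.13). ∎
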